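\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\hES}{\widehat{\mathrm{ES}}}
\newcommand{\oF}{\overline{F}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ell}{\mathcal{E}}

\begin{document}

\title[Risk measures from one importance sample]{Risk measures of all heavy-tailed linear portfolios from one importance sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Importance sampling algorithms for Value-at-Risk and expected shortfall are usually tuned to one loss variable, whereas portfolio selection calls for one sample that is accurate for a continuum of portfolios. For every joint distribution of $d$ losses and every confidence level above $1/2$, we show that a single sampling distribution serves all linear portfolios whose tails obey a Potter-type bound with index $\alpha$ and a given constant. At fixed accuracy, the sample size can be taken of order $d\log^2d$ if $\alpha<2$, $d\log^3d$ if $\alpha=2$, and $d^{\alpha/2}\log d$ if $\alpha>2$, whatever the level and the dependence. Value-at-Risk is obtained with small relative error, up to a small relative change of the tail level. For integrable losses, the error in expected shortfall is a small fraction of the expected shortfall of the absolute loss. For $\alpha\ne2$ these orders are optimal in the worst case, logarithms included. The tail probabilities of such portfolios can require order $d^{1+\max(1,\alpha/2)}$ samples. The results concern sample size, not the cost of finding the sampling distribution.
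\end{abstract}

\maketitle

\section{Introduction}

A Monte Carlo sample of market scenarios is seldom used for only one portfolio. The same scenarios are used to compare positions, to check risk limits and to minimize risk, and in the last case the portfolio is chosen after the sample has been seen. An optimizer will exploit any portfolio whose risk the sample understates, so the sample has to be accurate for all portfolios at once. At extreme confidence levels standard Monte Carlo needs very many scenarios even for one portfolio. Importance sampling removes this difficulty by concentrating on the tail, but different portfolios have their tails in different places. In this paper we determine the price of serving all of them, in the heavy-tailed case.

The problem can be described as follows. Let $Z$ be a random vector in $\R^d$, $d\ge2$, with distribution $\mu$. Its coordinates are the losses on $d$ instruments, which may be nonlinear functions of underlying risk factors. The portfolio $\theta\in\R^d$ has loss $\theta\cdot Z$ and tail $\oF_\theta(t)=P(\theta\cdot Z>t)$. Its Value-at-Risk and expected shortfall at confidence level $1-q$ are
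\begin{align}\label{eq:def}
V_\theta(q)=\inf\{t:\oF_\theta(t)\le q\},\qquad
\ES_\theta(q)=\frac1q\int_0^qV_\theta(s)\,ds .
\end{align}
Let $\nu$ be a sampling distribution with $\mu\ll\nu$, let $Z_1,\dots,Z_N$ be independent with distribution $\nu$, and put
\begin{align*}
\hat\mu=\frac1N\sum_{i=1}^N\frac{d\mu}{d\nu}(Z_i)\,\delta_{Z_i},\qquad
\hat F_\theta(t)=\hat\mu\{z:\theta\cdot z>t\}.
\end{align*}
Replacing $\oF_\theta$ by $\hat F_\theta$ in \eqref{eq:def} gives the estimators $\hat V_\theta(q)$ and $\hES_\theta(q)$. The first was studied by \citet{G96}. For a single loss with a regularly varying tail, \citet{HS09} gave conditions under which samplers designed for tail probabilities keep the asymptotic relative error of both estimators bounded as $q\to0$; see also \citet{GHS02}. We ask how large $N$ must be, for the best $\nu$, if the estimators are to be accurate for all $\theta$ simultaneously.

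Our only tail assumption is one-dimensional. Roughly, a portfolio is \emph{heavy with index $\alpha$} if dividing the threshold by $u\ge1$, starting near its Value-at-Risk, raises the two-sided tail probability to at most $Ku^\alpha q$. Theorem~\ref{thm:main} shows that, for every $\mu$ and $q<1/2$, one sampling distribution serves all such portfolios. For fixed $\alpha$, $K$, accuracy and failure probability, the sample size is of order
\begin{align}\label{eq:orders}
d\log^2d\quad(\alpha<2),\qquad d\log^3d\quad(\alpha=2),\qquad d^{\alpha/2}\log d\quad(\alpha>2).
\end{align}
It depends neither on $q$ nor on the dependence between the instruments. Accuracy $\vep$ means that Value-at-Risk is correct within factors $1\pm\vep$ in its value and in $q$, and, if $Z$ is integrable, that the error in expected shortfall is at most $\vep$ times the expected shortfall of $|\theta\cdot Z|$. These are ordinary relative errors for centered multivariate $t$ and symmetric stable vectors when $q\le1/8$. The same is true for small $q$ for the tail-balanced portfolios of any nondegenerate regularly varying vector.

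For $\alpha\ne2$ and $K\ge4$ the orders in \eqref{eq:orders} cannot be improved. Theorem~\ref{thm:lower} gives regularly varying models in which every sampling distribution needs that many samples for Value-at-Risk, and also for expected shortfall when $\alpha>1$. At $\alpha=2$ our lower bound is $d\log^2d$, and one logarithm remains open. Even weighted scenarios placed freely in $\R^d$ can save only logarithmic factors if they are to meet the same guarantees (Proposition~\ref{prop:any}).

For a single loss, risk measures are computed efficiently by computing tail probabilities efficiently. For many portfolios this route loses a factor of nearly $d$. A sample that reproduces the tail probabilities of all heavy portfolios may need order $d^{1+\max(1,\alpha/2)}$ points (Proposition~\ref{prop:prob}). Risk measures are cheaper because they tolerate a small error in the threshold.

Several authors have studied sampling for a family of decisions. \citet{DM21,DM23} develop black-box samplers for evaluating and minimizing tail risk, with sample sizes that grow more slowly than any power of $1/q$. \citet{BZZ24} treat heavy-tailed chance constraints with a number of scenarios that stays bounded as $q\to0$. These results concern a fixed model as $q\to0$ and do not determine the dependence on the dimension. \citet{FTW22} propose to concentrate scenarios on the risk region, the union of the tail events of all decisions. Our proof also bounds the probability of that region for heavy portfolios.

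The exponent $\max(1,\alpha/2)$ is familiar from embeddings of subspaces of $L_\alpha$; see \citet{BLM89}, \citet{T90} and \citet{CP15}, and \citet{LWW21} for lower bounds. The two subjects meet in Pareto scale mixtures, whose extreme quantiles are governed by an $L_\alpha$ norm of $\theta$. Sampling results for sums of more general loss functions are given by \citet{CWW19}, \citet{MMWY22} and \citet{JLLS24}. They do not cover quantiles, which are not sums over scenarios and need not be convex in $\theta$. To our knowledge, neither the bounds \eqref{eq:orders} nor the matching lower bounds were known.

Our sampling distribution is a mixture of $O(\log d)$ layers of $\mu$, peeled off from the outside. Each layer is made of volumetric spanners, in the sense of \citet{HK16}, of everything inside it. The behaviour of a portfolio on one layer then limits how complicated its tail event can be on the next. The peeling is modelled on the use of successive spanning forests and spanners in graph sparsification \citep{NI92,FHHP11,KX16}.

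Section~\ref{sec:emp} collects tools from empirical process theory. In Section~\ref{sec:layers} we construct the layers and prove a deviation inequality for one layer, with no assumption on the tails. Section~\ref{sec:rm} contains the main theorem, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:ex} examples.

\section{Tools from empirical processes}\label{sec:emp}

In this section and the next, $C$ denotes an absolute constant that may change from line to line, and $\vep,\delta\in(0,1/2]$. We write $|\cdot|$ for the Euclidean norm and $\lambda(f)=\int f\,d\lambda$. The sample $Z_1,\dots,Z_N$ is drawn from $\nu$, and for any finite measure $\lambda\ll\nu$ we put
\begin{align*}
\hat\lambda=\frac1N\sum_{i=1}^N\frac{d\lambda}{d\nu}(Z_i)\,\delta_{Z_i}.
\end{align*}
This is additive in $\lambda$, and $\hat\lambda$ is almost surely carried by $\supp\lambda$.

Halfspaces in $\R^d$ have Vapnik--Chervonenkis (VC) dimension $d+1$. The entropy bound for VC classes \citep[Sections 2.6 and 2.14]{VW96} and the bounded differences inequality give the following standard fact.

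\begin{lem}\label{lem:vc}
If $\lambda\le b\nu$ and $N\ge C\vep^{-2}(d+\log(1/\delta))$, then with probability at least $1-\delta$ we have $|\hat\lambda(H)-\lambda(H)|\le\vep b$ for all open halfspaces $H$.
\end{lem}

The next lemma is a version of the $L_1$ sampling theorem of \citet{T90} and \citet{CP15}. We include a proof for the form needed here.

\begin{lem}\label{lem:lewis}
Let $\lambda\ne0$ be a finite measure on $\R^d$ with a finite first moment. There is a probability measure $\lambda^*$, equivalent to $\lambda$, with the following property. If $\lambda^*\le4\nu$ and $N\ge C\vep^{-2}d\log(d/\delta)$, then with probability at least $1-\delta$,
\begin{align*}
|\hat\lambda(\varphi_+)-\lambda(\varphi_+)|\le\vep\,\lambda(|\varphi|)\quad\text{for all affine functions }\varphi .
\end{align*}
\end{lem}

\begin{proof}
The affine functions form a subspace of $L_1(\lambda)$ of dimension $r\le d+1$. By the theorem of \citet{L78}, it has a basis $f=(f_1,\dots,f_r)$ with $\int ff^T|f|^{-1}d\lambda=I/r$. Here $|f|>0$ on $\supp\lambda$, since the subspace contains the constants. Put $d\lambda^*=|f|\,d\lambda$ and $u=f/|f|$. Then $\int uu^Td\lambda^*=I/r$, and taking the trace shows that $\lambda^*$ is a probability measure.

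Let $\Delta$ be the supremum of $|\hat\lambda(\varphi_+)-\lambda(\varphi_+)|$ over $\varphi=b\cdot f$ with $\lambda(|\varphi|)=\lambda^*(|b\cdot u|)\le1$. For such $b$ we have $b=r\int(b\cdot u)u\,d\lambda^*$, so $|b|\le r$. Put $\chi=d\lambda^*/d\nu\le4$ and $k=2+\log(r/\delta)$. With independent random signs $\xi_i$, let
\begin{align*}
G=\frac1N\sum_{i=1}^N\xi_i\,\chi(Z_i)u(Z_i).
\end{align*}
Symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{LT91} give $E\Delta^k\le4^kE\sup_b|b\cdot G|^k$. By H\"older's inequality and $|b\cdot u|\le r$,
\begin{align*}
|b\cdot G|=r\Big|\int(b\cdot u)(G\cdot u)\,d\lambda^*\Big|\le r^{1+1/k}\Big(\int|G\cdot u|^kd\lambda^*\Big)^{1/k}.
\end{align*}
For a fixed unit vector $v$, the variable $G\cdot v$ is an average of $N$ independent centered terms, bounded by $4$ and with variance at most $4/r$. Bernstein's inequality gives $(E|G\cdot v|^k)^{1/k}\le C(\sqrt{k/(rN)}+k/N)$. Since $r^{1/k}\le e$, we obtain $(E\Delta^k)^{1/k}\le C(\sqrt{rk/N}+rk/N)\le\vep/e$. Markov's inequality gives $P(\Delta>\vep)\le e^{-k}\le\delta$.
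\end{proof}

The last lemma shows what is gained by allowing an error in the threshold: the dimension enters only through its logarithm. Small coordinates are handled by the perceptron argument of \citet{N62}, as in \citet{Z02}, and large ones by counting.

\begin{lem}\label{lem:patterns}
Let $X$ be a set of at most $n$ points in the unit ball of $\R^m$, and let $k\ge1$ be an integer. There is a family $\mathcal A_k$ of at most $(2n+m+1)^{5k/\vep^2}$ subsets of $X$ such that, whenever $y\in\R^m$ satisfies $\sum_i\min(y_i^2,1)\le k$, some $A\in\mathcal A_k$ satisfies
\begin{align*}
\{x\in X:y\cdot x>1\}\subset A\subset\{x\in X:y\cdot x>1-\vep\}.
\end{align*}
\end{lem}

\begin{proof}
Write $y=y'+y''$, where $y'$ keeps the coordinates with $|y_i|>1$. Then $y'$ has at most $k$ nonzero coordinates and $|y''|^2\le k$. Start with $v=0$. As long as some $x\in X$ has $|(y''-v)\cdot x|>\vep/2$, add $\pm(\vep/2)x$ to $v$, using the sign of $(y''-v)\cdot x$. Each step lowers $|y''-v|^2$ by at least $\vep^2/4$, so there are at most $4k/\vep^2$ steps. For the final $v$, the set
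\begin{align*}
A=\{x\in X:(y'+v)\cdot x>1-\vep/2\}
\end{align*}
has the required property.

There are at most $(2n+1)^{4k/\vep^2}$ possible vectors $v$ and at most $(m+1)^k$ possible supports of $y'$. When both are fixed, $A$ is the positivity set of a fixed function plus a member of a linear space of dimension at most $k$. Such sets form a class of VC dimension at most $k$, so by Sauer's lemma there are at most $(n+1)^k$ of them. Multiplying the three counts proves the lemma.
\end{proof}

\section{Layers and importance sampling}\label{sec:layers}

A \emph{frame} is a tuple $Y=(Y_1,\dots,Y_{2d})$ of points of $\R^d$, with repetitions allowed. It generates the possibly degenerate ellipsoid
\begin{align*}
\Ell(Y)=\Big\{\sum_{k=1}^{2d}c_kY_k:\ \sum_{k=1}^{2d}c_k^2\le1\Big\}.
\end{align*}
The following lemma is the existence of small volumetric spanners \citep{HK16}. The exchange argument is that of \citet{BMV23}.

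\begin{lem}\label{lem:spanner}
Every nonempty finite set $S\subset\R^d$ is contained in $\Ell(Y)$ for some frame $Y$ of points of $S$.
\end{lem}

\begin{proof}
Work in the span of $S$, of dimension $r\le d$; the case $r=0$ is trivial. Choose $Y$ to maximize the determinant of $G=\sum_kY_kY_k^T$. For $z\in S$ put $\tau=z^TG^{-1}z$ and $c_k=Y_k^TG^{-1}z$. Then $z=\sum_kc_kY_k$ and $\sum_kc_k^2=\tau$. Replacing $Y_k$ by $z$ multiplies the determinant by
\begin{align*}
(1+\tau)(1-Y_k^TG^{-1}Y_k)+c_k^2,
\end{align*}
which is therefore at most $1$. Summing over $k$ gives $(1+\tau)(2d-r)+\tau\le2d$. Hence $\tau\le r/(2d-r+1)\le1$.
\end{proof}

We now remove from an arbitrary measure a layer of prescribed mass, made of frames that enclose all that remains.

\begin{prop}\label{prop:peel}
Let $\lambda$ be a finite measure on $\R^d$ and let $0<m\le\lambda(\R^d)$. There is a random frame $Y$ such that the measure
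\begin{align}\label{eq:layer}
\sigma=\frac m{2d}\sum_{k=1}^{2d}P(Y_k\in\cdot\,)
\end{align}
satisfies $\sigma\le\lambda$, and $\supp(\lambda-\sigma)\subset\Ell(Y)$ almost surely.
\end{prop}

\begin{proof}
Suppose first that $\lambda$ has finite support. Apply Lemma~\ref{lem:spanner} to the support and subtract $(s/2d)\sum_k\delta_{Y_k}$ from the measure. Take $s$ as large as possible subject to the remainder being nonnegative and the total mass removed being at most $m$. Repeat with the remainder. Each step exhausts an atom or brings the removed mass to $m$, so the procedure ends, with amounts $s_1,s_2,\dots$ that sum to $m$. Let $Y$ be the frame of step $l$ with probability $s_l/m$. The supports decrease, so every frame encloses the final remainder.

In general, choose finitely supported measures $\lambda_n$, of the same mass as $\lambda$, that converge weakly to $\lambda$. Let $Y^n$ and $\sigma_n$ be as above. The law of each $Y^n_k$ is at most $(2d/m)\lambda_n$, so along a subsequence $Y^n$ converges in distribution to a random frame $Y$. Then $\lambda_n-\sigma_n$ converges weakly to $\lambda-\sigma$, which is therefore nonnegative. The set $\{(z,y):z\notin\Ell(y)\}$ is open, and it is null for the product of $\lambda_n-\sigma_n$ and the law of $Y^n$. By the portmanteau theorem it is null for the limiting product. Fubini's theorem finishes the proof, since $\Ell(Y)$ is closed.
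\end{proof}

The next result is the central estimate. It bounds the sampling error for a measure in terms of the size of $\theta$ on the enclosing frames. The error term is proportional to that size, with no additive constant. This will allow us to integrate it over thresholds.

\begin{prop}\label{prop:ring}
Let $\lambda\le b\nu$, and let $Y$ be a random frame with $\supp\lambda\subset\Ell(Y)$ almost surely. Put
\begin{align*}
D(\theta)=E\sum_{k=1}^{2d}\min\{(\theta\cdot Y_k)^2,1\}.
\end{align*}
\begin{itemize}
\item[(i)] If $D(\theta)<1$, then $|\theta\cdot z|<1$ on $\supp\lambda$.
\item[(ii)] With probability at least $1-\delta$, for all $\theta\in\R^d$,
\begin{align}\label{eq:ring}
\hat\lambda\{\theta\cdot z>1\}\le(1+\vep)\lambda\{\theta\cdot z>1-\vep\}+\frac{Cb\,D(\theta)}{\vep^3N}\log\frac{N+d}\delta,
\end{align}
and the same inequality holds with $\lambda$ and $\hat\lambda$ interchanged.
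\end{itemize}
\end{prop}

\begin{proof}
For a realization of $Y$ and $z\in\supp\lambda$, let $c(z)\in\R^{2d}$ be the shortest vector with $z=\sum_kc_k(z)Y_k$. Then $|c(z)|\le1$ and
\begin{align*}
\theta\cdot z=y\cdot c(z),\qquad\text{where } y=(\theta\cdot Y_1,\dots,\theta\cdot Y_{2d}).
\end{align*}
If $D(\theta)<1$, some such realization has $\sum_k\min(y_k^2,1)<1$. Then $|y|<1$, which proves (i).

For (ii), take $Y$ independent of the sample. Let $Z_1',\dots,Z_N'$ be a further independent sample from $\nu$, with weighted measure $\hat\lambda'$. Put
\begin{align*}
k(\theta,Y)=1+\Big\lfloor\sum_i\min(y_i^2,1)\Big\rfloor,\qquad\Lambda=6\vep^{-2}\log(4N+2d+1),
\end{align*}
and
\begin{align*}
\Delta=\sup_\theta\Big\{\frac{\vep N}2\Big[\hat\lambda\{\theta\cdot z>1\}-(1+\vep)\hat\lambda'\{\theta\cdot z>1-\vep\}\Big]-\Lambda k(\theta,Y)\Big\}.
\end{align*}
We claim that $Ee^\Delta\le1$.

Condition on $Y$ and on the unordered pairs $\{Z_i,Z_i'\}$. The orders within the pairs remain independent and uniform. Apply Lemma~\ref{lem:patterns} to the images under $c$ of those sample points that lie in $\supp\lambda$. This gives families $\mathcal A_k$ of sets of sample points, fixed under the conditioning, such that
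\begin{align*}
e^\Delta\le\sum_{k\ge1}e^{-\Lambda k}\sum_{A\in\mathcal A_k}\exp\Big\{\frac{\vep N}2\big[\hat\lambda(A)-(1+\vep)\hat\lambda'(A)\big]\Big\}.
\end{align*}
By scaling $\lambda$ we may assume from the start that $b=1$. Fix $A$, and let $x_i,x_i'\in[0,1]$ be the values of $I_A\,d\lambda/d\nu$ at $Z_i$ and $Z_i'$. Write
\begin{align*}
x_i-(1+\vep)x_i'=(1+\vep/2)(x_i-x_i')-(\vep/2)(x_i+x_i').
\end{align*}
The first term has a symmetric random sign and the second is fixed. Using $\cosh s\le e^{s^2/2}$, $(1+\vep/2)^2\le2$ and $(x_i-x_i')^2\le x_i+x_i'$, we see that the conditional mean of $\exp\{(\vep/2)[x_i-(1+\vep)x_i']\}$ is at most $1$. Hence $Ee^\Delta\le\sum_{k\ge1}(4N+2d+1)^{-k/\vep^2}\le1$, as claimed.

Now integrate out $Y$ and the second sample by Jensen's inequality, and use $Ek(\theta,Y)\le1+D(\theta)$. By Markov's inequality, with probability at least $1-\delta/2$, all $\theta$ satisfy
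\begin{align*}
\frac{\vep N}2\Big[\hat\lambda\{\theta\cdot z>1\}-(1+\vep)\lambda\{\theta\cdot z>1-\vep\}\Big]\le\Lambda(1+D(\theta))+\log\frac2\delta .
\end{align*}
This gives \eqref{eq:ring} when $D(\theta)\ge1$. When $D(\theta)<1$, the left side of \eqref{eq:ring} vanishes by (i). Integrating out the first sample instead of the second gives the interchanged inequality in the same way.
\end{proof}

\section{Risk measures of heavy-tailed portfolios}\label{sec:rm}

Fix $\alpha>0$ and $K\ge1$. From now on constants may depend on $\alpha$ and $K$, but on nothing else unless stated. For $q\in(0,1/2)$ and $U\in[1,\infty]$, we call a portfolio $\theta$ \emph{$(\alpha,K)$-heavy at level $q$ with range $U$} if the following two conditions hold.
\begin{itemize}
\item The quantile $t_\theta=V_\theta(2q)$ is positive.
\item The tail probability grows at most like a power when the threshold is lowered:
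\begin{align}\label{eq:heavy}
P\big(|\theta\cdot Z|>t_\theta/u\big)\le Ku^\alpha q\quad\text{for all real }u\text{ with }1\le u\le U.
\end{align}
\end{itemize}
Condition \eqref{eq:heavy} is one half of Potter's bounds. It allows tails heavier than index $\alpha$, so different portfolios may have different tail indices.

Let $\ES^*_\theta(q)$ be the expected shortfall of $|\theta\cdot Z|$. It equals $\ES_\theta(q)$ if $\theta\cdot Z\ge0$. If $\theta\cdot Z$ is symmetric, it equals $\ES_\theta(q/2)$, which is at most $2\ES_\theta(q)$. Finally, put
\begin{align*}
M_\alpha(d)=\begin{cases}d\log d,&\alpha<2,\\ d\log^2d,&\alpha=2,\\ d^{\alpha/2},&\alpha>2.\end{cases}
\end{align*}

\begin{thm}\label{thm:main}
There is a constant $C=C(\alpha,K)$ with the following property. For every $d\ge2$, every distribution $\mu$ on $\R^d$ and every $q\in(0,1/2)$, there is a sampling distribution $\nu$ with $\mu\ll\nu$ such that, if $\vep,\delta\in(0,1/2]$ and
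\begin{align}\label{eq:N}
N\ge C\vep^{-4}M_\alpha(d)\log\frac d{\vep\delta},
\end{align}
then the following holds with probability at least $1-\delta$. Every portfolio $\theta$ that is $(\alpha,K)$-heavy at level $q$ with range $Cd^{1+1/\alpha}$ satisfies
\begin{align}\label{eq:var}
(1-\vep)V_\theta\big((1+\vep)q\big)\le\hat V_\theta(q)\le(1+\vep)V_\theta\big((1-\vep)q\big)
\end{align}
and, provided $E|Z|<\infty$,
\begin{align}\label{eq:es}
|\hES_\theta(q)-\ES_\theta(q)|\le\vep\,\ES^*_\theta(q).
\end{align}
\end{thm}

The proof occupies the rest of this section, where ``heavy'' refers to the portfolios in the theorem. It is enough to prove the result for $\vep\le1/6$, with an absolute multiple of $\vep$ in place of $\vep$ in \eqref{eq:var} and \eqref{eq:es}.

\subsection{The sampling distribution}

For $W\ge2$ put $\psi(W)=\int_0^1\min(W,Ky^{-\alpha})\,2y\,dy$. Then $\psi(W)$ is at most $C$, $C\log W$ or $CW^{1-2/\alpha}$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Let $J_*$ be the least integer $j\ge1$ with
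\begin{align}\label{eq:J}
16\,d\,\psi(2^j)<2^j .
\end{align}
The bounds on $\psi$ give
\begin{align}\label{eq:W}
2^{J_*}\le CW_\alpha(d),\qquad W_\alpha(d)=\begin{cases}d,&\alpha<2,\\ d\log d,&\alpha=2,\\ d^{\alpha/2},&\alpha>2.\end{cases}
\end{align}
Take the constant in the theorem so large that the range $U=Cd^{1+1/\alpha}$ satisfies $U\ge2$ and $U^\alpha\ge2^{J_*}$.

Let $J\ge1$ be the largest $j\le J_*$ with $(2^j-1)q\le1$. Apply Proposition~\ref{prop:peel} to $\mu$, and then to the successive remainders, to remove layers $\mu_0,\dots,\mu_{J-1}$ of masses $q,2q,\dots,2^{J-1}q$. Call the last remainder $\mu_J$, and let $m_j$ be the mass of $\mu_j$. If $J<J_*$, then $m_J\le2^Jq$. For $1\le j\le J$, the frames of layer $j-1$ enclose $\supp\mu_j$.

Put $\gamma=\max(0,\frac12-\frac1\alpha)$, and let $\pi_1,\dots,\pi_J$ be probabilities proportional to $2^{\gamma j}$. The sampling distribution is
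\begin{align}\label{eq:nu}
\nu=\frac14\,\frac{\mu_0}q+\frac14\,\mu_0^*+\frac12\sum_{j=1}^J\pi_j\frac{\mu_j}{m_j},
\end{align}
with $\mu_0^*$ from Lemma~\ref{lem:lewis}. If $E|Z|=\infty$, take $\mu_0^*=\mu_0/q$ instead. If $m_J=0$, read $\mu_J/m_J$ as $\mu$.

For $0\le j<J$ and $t>0$ define
\begin{align*}
a_j(\theta,t)=\frac1q\int\min\Big\{\frac{(\theta\cdot z)^2}{t^2},1\Big\}\,\mu_j(dz),\qquad
A(\theta,t)=\sum_{j=1}^J\frac{a_{j-1}(\theta,t)}{\pi_j}.
\end{align*}
By \eqref{eq:layer}, the function $D$ of Proposition~\ref{prop:ring} for the frames of layer $j$ is
\begin{align}\label{eq:D}
D_j(\theta/t)=2d\,2^{-j}a_j(\theta,t).
\end{align}
The tail condition \eqref{eq:heavy} is used only in the next lemma.

\begin{lem}\label{lem:energy}
Let $\theta$ be heavy and put $\tau=t_\theta/2$.
\begin{itemize}
\item[(i)] If $J=J_*$, then $|\theta\cdot z|<\tau$ on $\supp\mu_J$.
\item[(ii)] $d\,A(\theta,t)\le CM_\alpha(d)$ for all $t\ge\tau$.
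\item[(iii)] $d\int_\tau^\infty A(\theta,t)\,dt\le CM_\alpha(d)\,\ES^*_\theta(q)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $1\le j\le J$ and $\lambda=\mu_0+\dots+\mu_{j-1}$. Then $\lambda\le\mu$, and its mass is less than $2^jq$. For $0<y\le1$ we have
\begin{align*}
\lambda\{|\theta\cdot z|>yt_\theta\}\le q\min(2^j,Ky^{-\alpha}).
\end{align*}
For $y\ge1/U$ this follows from \eqref{eq:heavy}, and for $y<1/U$ the minimum equals $2^j$. Integrating against $2y\,dy$ gives $\sum_{i<j}a_i(\theta,t_\theta)\le\psi(2^j)$. Consequently
\begin{align}\label{eq:partial}
\sum_{i<j}a_i(\theta,t)\le4\psi(2^j),\qquad t\ge\tau .
\end{align}

If $J=J_*$, then \eqref{eq:D}, \eqref{eq:partial} and \eqref{eq:J} give $D_{J-1}(\theta/\tau)\le16d\,2^{-J}\psi(2^J)<1$. Proposition~\ref{prop:ring}(i) now gives (i).

If $\alpha\le2$, then $1/\pi_j=J\le C\log d$ and $A(\theta,t)\le4J\psi(2^J)$. If $\alpha>2$, then $1/\pi_j\le C2^{\gamma(J-j)}$ and $a_{j-1}(\theta,t)\le C2^{2\gamma j}$, so $A(\theta,t)\le C2^{2\gamma J}\le Cd^{\alpha/2-1}$. This proves (ii). In both cases we also have
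\begin{align}\label{eq:pi}
d\max_j\pi_j^{-1}\le CM_\alpha(d).
\end{align}

For (iii), use the identity
\begin{align*}
\int_\tau^\infty\min(x^2/t^2,1)\,dt=\tau\min(x^2/\tau^2,1)+2(|x|-\tau)_+ .
\end{align*}
It yields
\begin{align*}
\int_\tau^\infty A(\theta,t)\,dt\le\tau A(\theta,\tau)+\frac2q\Big(\max_j\pi_j^{-1}\Big)E(|\theta\cdot Z|-\tau)_+ .
\end{align*}
We have $\tau\le\ES^*_\theta(q)$. By \eqref{eq:heavy} with $u=2$, the event $\{|\theta\cdot Z|>\tau\}$ has probability at most $K2^\alpha q$. The integral of $|\theta\cdot Z|$ over it is therefore at most $K2^\alpha q\,\ES^*_\theta(q)$. Together with (ii) and \eqref{eq:pi}, this proves (iii).
\end{proof}

\subsection{Value-at-Risk}

By \eqref{eq:nu}, $\mu_j\le(2m_j/\pi_j)\nu$ for $1\le j\le J$. Apply Proposition~\ref{prop:ring} to each of these measures, with the frames of layer $j-1$ and failure probability $\delta/(3J)$. Put $L=\log(3J(N+d)/\delta)$. If $m_j\le2^jq$, then by \eqref{eq:D} the error term in \eqref{eq:ring} at $\theta/t$ is at most
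\begin{align*}
\frac{CdL}{\vep^3N}\,q\,\frac{a_{j-1}(\theta,t)}{\pi_j}.
\end{align*}
The bound $m_j\le2^jq$ can fail only when $j=J=J_*$. In that case Lemma~\ref{lem:energy}(i) shows that neither $\mu_J$ nor $\hat\mu_J$ charges $\{\theta\cdot z>t\}$ for heavy $\theta$ and $t\ge t_\theta/2$.

Put $\rho=\mu-\mu_0$ and sum over $j$. With probability at least $1-\delta/3$, for all heavy $\theta$ and all $t\ge t_\theta/2$,
\begin{equation}\label{eq:inner}
\begin{aligned}
\hat\rho\{\theta\cdot z>t\}&\le(1+\vep)\rho\{\theta\cdot z>(1-\vep)t\}+q\,r_\theta(t),\\
\rho\{\theta\cdot z>t\}&\le(1+\vep)\hat\rho\{\theta\cdot z>(1-\vep)t\}+q\,r_\theta(t),
\end{aligned}
\end{equation}
where $r_\theta(t)=CdL\,A(\theta,t)/(\vep^3N)$. Both $J$ and $M_\alpha(d)$ are bounded by polynomials in $d$. Hence \eqref{eq:N}, with a large enough constant, makes $N$ exceed any prescribed multiple of $\vep^{-4}M_\alpha(d)L$. Lemma~\ref{lem:energy} then gives
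\begin{align}\label{eq:r}
\sup_{t\ge t_\theta/2}r_\theta(t)\le\vep,\qquad\int_{t_\theta/2}^\infty r_\theta(t)\,dt\le\vep\,\ES^*_\theta(q).
\end{align}

The outermost layer satisfies $\mu_0\le4q\nu$. By Lemma~\ref{lem:vc}, with probability at least $1-\delta/3$ we have $|\hat\mu_0(H)-\mu_0(H)|\le\vep q$ for all open halfspaces $H$. Adding this to \eqref{eq:inner} gives, for heavy $\theta$ and $t\ge t_\theta/2$,
\begin{align}
\hat F_\theta(t)&\le(1+\vep)\oF_\theta((1-\vep)t)+2\vep q,\label{eq:up}\\
\oF_\theta(t)&\le(1+\vep)\hat F_\theta((1-\vep)t)+2\vep q.\label{eq:down}
\end{align}
At $t=V_\theta((1-3\vep)q)/(1-\vep)$, inequality \eqref{eq:up} gives $\hat F_\theta(t)\le q$. For $t_\theta/2\le t<V_\theta((1+3\vep)q)$, inequality \eqref{eq:down} gives $\hat F_\theta((1-\vep)t)>q$. This range of $t$ is nonempty, because $V_\theta((1+3\vep)q)\ge t_\theta>0$. Therefore
\begin{align}\label{eq:var2}
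(1-\vep)V_\theta((1+3\vep)q)\le\hat V_\theta(q)\le\frac{V_\theta((1-3\vep)q)}{1-\vep},
\end{align}
which proves \eqref{eq:var}.

\subsection{Expected shortfall}

Assume $E|Z|<\infty$. Put
\begin{align*}
\Phi_\theta(s)=s+\frac1q\int(\theta\cdot z-s)_+\,\mu(dz),
\end{align*}
and define $\hat\Phi_\theta$ in the same way from $\hat\mu$. We use the representation of \citet{RU02}:
\begin{align}\label{eq:RU}
\ES_\theta(q)\le\Phi_\theta(s),\qquad\hES_\theta(q)\le\hat\Phi_\theta(s),\qquad s\in\R,
\end{align}
with equality at $s=V_\theta(q)$ and at $s=\hat V_\theta(q)$, respectively, when these are finite. It does not require $\hat\mu$ to have mass one, since $\int(\theta\cdot z-s)_+d\hat\mu=\int_0^\infty(\hat V_\theta(x)-s)_+dx$.

We work on the two events above and on the event of Lemma~\ref{lem:lewis} for $\mu_0$, taken with failure probability $\delta/3$. Fix a heavy $\theta$, write $S=\ES^*_\theta(q)$, and let $t_\theta\le s\le3S$. Since $\mu_0\le\mu$ has mass $q$, we have $\int|\theta\cdot z|\,d\mu_0\le qS$. Lemma~\ref{lem:lewis} thus gives
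\begin{align*}
\Big|\int(\theta\cdot z-s)_+\,d(\hat\mu_0-\mu_0)\Big|\le4\vep qS .
\end{align*}
Put $\kappa=(1+\vep)/(1-\vep)$. Integrating \eqref{eq:inner} over $t>s$ and using \eqref{eq:r} gives
\begin{align*}
\int(\theta\cdot z-s)_+\,d\hat\rho\le\kappa\int(\theta\cdot z-(1-\vep)s)_+\,d\rho+\vep qS,
\end{align*}
and the same with $\rho$ and $\hat\rho$ interchanged. Since $s\le\kappa(1-\vep)s$, it follows that
\begin{align*}
\hat\Phi_\theta(s)\le\kappa\,\Phi_\theta((1-\vep)s)+5\vep S,\qquad
\Phi_\theta(s)\le\kappa\,\hat\Phi_\theta((1-\vep)s)+5\vep S.
\end{align*}
Take $s=V_\theta(q)/(1-\vep)$ in the first inequality and $s=\hat V_\theta(q)/(1-\vep)$ in the second. Both values lie in $[t_\theta,3S]$, by \eqref{eq:var2}, $V_\theta(q/2)\le2S$ and $\vep\le1/6$. By \eqref{eq:RU},
\begin{align*}
\hES_\theta(q)\le\kappa\,\ES_\theta(q)+5\vep S,\qquad\ES_\theta(q)\le\kappa\,\hES_\theta(q)+5\vep S.
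\end{align*}
As $0<\ES_\theta(q)\le S$ and $\kappa-1\le3\vep$, we conclude that $|\hES_\theta(q)-\ES_\theta(q)|\le8\vep S$. Theorem~\ref{thm:main} is proved.\qed

\begin{rem}\label{rem:region}
Let $T$ be the union of the sets $\{\theta\cdot z>t_\theta\}$ over all heavy $\theta$. Then $\mu(T)\le2^{J_*}q\le CW_\alpha(d)\,q$. If $J=J_*$ this follows from Lemma~\ref{lem:energy}(i), and otherwise $2^{J_*}q>1$. Thus the risk region of all heavy portfolios is only polynomially more likely than the tail event of one.
\end{rem}

\begin{rem}
If $\mu$ is a weighted pool of $n$ scenarios, the construction is explicit and uses at most $n+J$ frames. For general $\mu$ the layers are weak limits, and we make no claim about the cost of computing them or of drawing from them. Nor do we claim that the power of $\vep$ in \eqref{eq:N} is optimal.
\end{rem}

\section{Lower bounds}\label{sec:lower}

The first two lower bounds use a model with a single shock. Given unit vectors $a_1,\dots,a_m$, let
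\begin{align}\label{eq:model}
Z=R\,\xi\,a_I,
\end{align}
where $P(R>t)=t^{-\alpha}$ for $t\ge1$, $\xi$ is a random sign, $I$ is uniform on $\{1,\dots,m\}$, and the three are independent. Put $\|\theta\|=(\sum_i|\theta\cdot a_i|^\alpha)^{1/\alpha}$. For $t\ge\|\theta\|>0$ we have $\oF_\theta(t)=\|\theta\|^\alpha/(2mt^\alpha)$, so
\begin{align}\label{eq:Vmodel}
V_\theta(s)=(2ms)^{-1/\alpha}\|\theta\|,\qquad0<s<1/(2m).
\end{align}
Moreover, $t^\alpha P(|\theta\cdot Z|>t)=E\min(t,|\theta\cdot a_I|)^\alpha$ is nondecreasing in $t>0$. Hence for $q<1/(4m)$ every $\theta$ with $\|\theta\|>0$ is $(\alpha,4)$-heavy with infinite range.

\subsection{Arbitrary sampling distributions}

\begin{thm}\label{thm:lower}
For each $\alpha>0$ there is $c>0$ such that, for all large $d$, some model \eqref{eq:model} in $\R^d$ has the following property. Let $q<1/(4m)$, let $\nu$ be any sampling distribution with $\mu\ll\nu$, and suppose that
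\begin{align*}
N\le\begin{cases}c\,d\log^2d,&\alpha\le2,\\ c\,d^{\alpha/2}\log d,&\alpha>2.\end{cases}
\end{align*}
Then with probability at least $3/4$ there is a portfolio $\theta$ with $\|\theta\|>0$ such that $\hat V_\theta(q)\le V_\theta(2q)/4$ and, if $\alpha>1$, also $\hES_\theta(q)\le V_\theta(2q)/4$.
\end{thm}

Since $\ES_\theta^*(q)\le2\ES_\theta(q)$, this portfolio violates \eqref{eq:var}, and for $\alpha>1$ also \eqref{eq:es}, for every $\vep\le1/3$. The proof uses a coupon collector argument that keeps track of the weights.

\begin{lem}\label{lem:empty}
Let $n\ge256$. Let $B_1,\dots,B_n$ be disjoint sets with $\nu(B_i)\le\min\{1/2,(\log n)/(8N)\}$, and let $g_1,\dots,g_n\ge0$ satisfy $\mu(g_i)\le b$. With probability at least $3/4$, there are at least $\sqrt n$ indices $i$ such that $B_i$ contains no sample point and $\hat\mu(g_i)\le64b$.
\end{lem}

\begin{proof}
Let $X$ be the number of sets that contain no sample point. Each set does so with probability at least $e^{-2N\nu(B_i)}\ge n^{-1/4}$, so $EX\ge n^{3/4}$. These events are pairwise negatively correlated, and Chebyshev's inequality gives $P(X<EX/2)\le4/EX\le1/16$.

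Given that $B_i$ contains no sample point, the mean of $\hat\mu(g_i)$ is at most $b/(1-\nu(B_i))\le2b$. The number $X'$ of such indices with $\hat\mu(g_i)>64b$ therefore has mean at most $EX/32$, and $P(X'>EX/4)\le1/8$. Outside these two events, $X-X'\ge n^{3/4}/4\ge\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $\alpha>2$, and let $\beta\le4^{-\alpha}$ be a small positive constant. Independent uniform unit vectors satisfy $E|a\cdot a'|^\alpha\le C_1d^{-\alpha/2}$, with $C_1=C_1(\alpha)$. Put $m=\lfloor\beta d^{\alpha/2}/(4C_1)\rfloor$ and draw $2m$ such vectors. By Markov's inequality, each of them satisfies
\begin{align}\label{eq:incoherent}
\sum_{i\ne j}|a_i\cdot a_j|^\alpha\le\beta
\end{align}
with probability at least $1/2$. Hence there are $m$ unit vectors that satisfy \eqref{eq:incoherent} for every $j$, and we use them in \eqref{eq:model}.

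Put $v=(4mq)^{-1/\alpha}$, so that $V_{a_j}(2q)\ge v$. Let $B_j=\{ra_j:r>0\}$ and $g_j(z)=(a_j\cdot z-v/8)_+I\{z\notin B_j\}$. Then
\begin{align*}
\mu(g_j)\le\frac\beta{2m}\int_{v/8}^\infty t^{-\alpha}dt=\frac{2\beta\,8^{\alpha-1}}{\alpha-1}\,qv\le\frac{qv}{512}
\end{align*}
if $\beta$ is small enough. At least $n=\lceil m/2\rceil$ of the rays have $\nu(B_j)\le2/m$. Lemma~\ref{lem:empty} applies to them when $N\le m(\log n)/16$. For an index $j$ that it provides, \eqref{eq:RU} with $s=v/8$ gives $\hat V_{a_j}(q)\le\hES_{a_j}(q)\le v/4$.

Now let $\alpha\le2$. Take $m=d$ and let $a_1,\dots,a_d$ be the coordinate vectors. A portfolio that is a sum of $s$ distinct coordinate vectors has $V_\theta(2q)=v_s$, where $v_s=(s/(4dq))^{1/\alpha}$. For a constant $\Gamma\ge1$ put
\begin{align*}
B_{i,s}=\{ra_i:v_s/8<r\le\Gamma v_s\},\qquad
g_{i,s}(z)=\begin{cases}I\{z_i>\Gamma v_s\},&\alpha\le1,\\ (8z_i/v_s)\,I\{z_i>\Gamma v_s\},&\alpha>1.\end{cases}
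\end{align*}
In the two cases, $\mu(g_{i,s})$ equals $2\Gamma^{-\alpha}q/s$ and $16\alpha(\alpha-1)^{-1}\Gamma^{1-\alpha}q/s$, respectively. Choose $\Gamma=\Gamma(\alpha)$ so that it is at most $q/(64s)$.

Fix an integer $h\ge(8\Gamma)^\alpha$, and let $s$ run through the powers of $h$ in $[1,\sqrt{d/2}]$. The number $\ell$ of these values is of order $\log d$, and all the sets $B_{i,s}$ are disjoint. For one of the values, $\sum_i\nu(B_{i,s})\le1/\ell$. For this $s$, at least $n=\lceil d/2\rceil$ indices have $\nu(B_{i,s})\le2/(d\ell)$. Lemma~\ref{lem:empty} applies to them when $N\le d\ell(\log n)/16$, and provides at least $\sqrt n\ge s$ indices.

Let $\theta$ be the sum of the coordinate vectors for $s$ of these indices, and let $g$ be the sum of the corresponding $g_{i,s}$. Then $\hat\mu(g)\le q$. Every sample point of positive weight with $\theta\cdot z>v_s/8$ lies on one of the chosen axes, beyond $\Gamma v_s$. If $\alpha\le1$, this gives $\hat F_\theta(v_s/8)\le\hat\mu(g)\le q$, so $\hat V_\theta(q)\le v_s/8$. If $\alpha>1$, then \eqref{eq:RU} gives
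\begin{align*}
\hat V_\theta(q)\le\hES_\theta(q)\le\frac{v_s}8+\frac{v_s}{8q}\hat\mu(g)\le\frac{v_s}4.
\end{align*}
\end{proof}

The proof explains the two logarithms for $\alpha<2$. Portfolios of different degrees of diversification are exposed to shocks of order $\log d$ different sizes, and at each size the typical instrument must be sampled order $\log d$ times.

\subsection{Arbitrary weighted scenarios}

The estimators are defined for any finite measure in place of $\hat\mu$. Call a measure with $N$ atoms, placed anywhere in $\R^d$, a \emph{scenario set} of size $N$. In the model \eqref{eq:model} with coordinate vectors, \eqref{eq:var} can hold for all $\theta\ne0$ only if $N\ge d$, since otherwise some $\theta\ne0$ is orthogonal to all the atoms. For $\alpha>2$, a counting argument in the spirit of \citet{LWW21} gives more.

\begin{prop}\label{prop:any}
Let $\alpha>2$. There is $c>0$ such that, for all large $d$ and all $q<d^{-\alpha/2}/4$, some model \eqref{eq:model} has the following property. Every scenario set that satisfies \eqref{eq:var} and \eqref{eq:es} with $\vep=1/4$ for all $\theta\ne0$ has size at least $c\,d^{\alpha/2}/\log d$.
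\end{prop}

\begin{proof}
Let $a_1,\dots,a_m$ be independent uniform unit vectors, with $m=\lfloor\beta d^{\alpha/2}\rfloor$ and $\beta\le1$. For large $d$ they span $\R^d$ almost surely. Write $a_i=g_i/|g_i|$ with $g_i$ standard Gaussian. Chevet's inequality \citep[Section 3.3]{LT91} gives
\begin{align*}
E\sup_{|\theta|=1}\Big(\sum_i|\theta\cdot g_i|^\alpha\Big)^{1/\alpha}\le C(m^{1/\alpha}+\sqrt d)\le C\sqrt d .
\end{align*}
Averaging over the lengths $|g_i|$ by Jensen's inequality shows that $E\sup_{|\theta|=1}\|\theta\|\le C$. So for a constant $C_0$, the event $\Omega_0=\{\sup_{|\theta|=1}\|\theta\|\le C_0\}$ has probability at least $1/2$.

The average of $\|\theta\|^\alpha$ over the unit sphere is at most $C_1\beta$. Fix $\beta$ so small that the median of $\|\theta\|$ is at most $1/8$. On $\Omega_0$, concentration on the sphere shows that $\{\theta:\|\theta\|\ge1/4\}$ has normalized measure at most $e^{-c_1d}$, for a constant $c_1>0$.

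Consider an outcome in $\Omega_0$ for which a scenario set $\sum_{i\le N}w_i\delta_{z_i}$ satisfies the two conditions. By \eqref{eq:Vmodel} we may rescale $Z$ and the $z_i$ so that $\ES_\theta(q)=\|\theta\|$. Then \eqref{eq:es} gives $\frac12\|\theta\|\le\hES_\theta(q)\le\frac32\|\theta\|$. By \eqref{eq:var}, $\hat V_\theta(q)>0$. So \eqref{eq:RU} and linear programming duality give
\begin{align*}
\hES_\theta(q)=\min_{s\ge0}\hat\Phi_\theta(s)=\max\Big\{\sum_ip_i\,\theta\cdot z_i:\ 0\le p_i\le\frac{w_i}q,\ \sum_ip_i\le1\Big\}.
\end{align*}
The maximum is unchanged when $w_i/q$ is replaced by $\omega_i=\min(w_i/q,1)$. Put $x_i=\omega_iz_i$. The last display shows that $|x_i|\le2C_0$ and that, for $|\theta|=1$,
\begin{align*}
\hES_\theta(q)=\min_{0\le s\le2C_0}\Big\{s+\sum_i(\theta\cdot x_i-\omega_is)_+\Big\}.
\end{align*}
Round the $x_i$ and $\omega_i$ to fixed nets, with mesh a small multiple of $1/N$, so that the right side changes by at most $1/16$. Let $T$ be the set of unit vectors at which the rounded expression is at least $7/16$. There are at most $(CN)^{N(d+1)}$ possible sets $T$. Our $T$ contains every $a_j$, because $\|a_j\|\ge1$. It is contained in $\{\|\theta\|\ge1/4\}$, so its measure is at most $e^{-c_1d}$.

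A fixed set of that measure contains all the $a_j$ with probability at most $e^{-c_1dm}$. If almost every outcome in $\Omega_0$ admitted a scenario set of size at most $N$, we would therefore have $\frac12\le(CN)^{N(d+1)}e^{-c_1dm}$. This forces $N\ge c\,m/\log m$ for some $c>0$.
\end{proof}

\subsection{Tail probabilities}

Sampling from $\mu$ conditioned on the region in Remark~\ref{rem:region}, and applying the relative VC bound of \citet{LLS01}, one estimates $\oF_\theta(t)$ within $\vep q$ for all heavy $\theta$ and all $t\ge t_\theta$. For fixed $\vep$ and $\delta$ this takes order $d\,W_\alpha(d)\log d$ samples. The extra factor $d$, compared with Theorem~\ref{thm:main}, cannot be avoided. It is needed merely to make all the estimates nonzero.

\begin{prop}\label{prop:prob}
For each $\alpha>0$ there is $c>0$ such that, for all large $d$ and all sufficiently small $q$, some distribution $\mu$ on $\R^d$ has the following property. If $X\subset\supp\mu$ has fewer than $c\,d^{1+\max(1,\alpha/2)}$ points, then there is a portfolio $\theta$, $(\alpha,6)$-heavy at level $q$ with infinite range, such that $t_\theta\le1$ and $\oF_\theta(1)=3q/2$, but no point of $X$ satisfies $\theta\cdot z>1$.
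\end{prop}

\begin{proof}
Take the vectors $a_1,\dots,a_m$ from the proof of Theorem~\ref{thm:lower}, and let $3mq\le1$. They satisfy \eqref{eq:incoherent} with $\beta\le4^{-\alpha}$, so there is $\eta\in(0,1/6]$ with
\begin{align}\label{eq:discs}
\sum_{i\ne j}(|a_i\cdot a_j|+3\eta)^\alpha\le2^{-\alpha}\quad\text{for all }j.
\end{align}
The discs $B_j=\{a_j+x:x\perp a_j,\ |x|\le\eta\}$ are disjoint. Let $\mu$ spread mass $3q$ uniformly over each disc and put the remaining mass at the origin.

If $X$ has fewer than $m(d-1)$ points, some $B_j$ contains at most $d-2$ of them. Choose a unit vector $v$ orthogonal to these points and to $a_j$, and put $\theta=a_j+\eta v$. On $B_j$ we have $\theta\cdot z=1+\eta\,v\cdot z$. On $B_i$, $i\ne j$, we have $|\theta\cdot z|\le|a_i\cdot a_j|+3\eta\le1/2$. Thus $\oF_\theta(1)=3q/2$ and $1/2\le t_\theta\le1$, and no point of $X$ has $\theta\cdot z>1$.

By \eqref{eq:discs}, at most $u^\alpha$ discs other than $B_j$ meet $\{|\theta\cdot z|>1/(2u)\}$. Hence $P(|\theta\cdot Z|>t_\theta/u)\le3q(1+u^\alpha)\le6u^\alpha q$ for all $u\ge1$.
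\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Models with uniform constants}

Let $Z$ be a centered multivariate $t$ vector with $\alpha$ degrees of freedom, or a symmetric $\alpha$-stable vector with $\alpha<2$ and any spectral measure. Every nonzero portfolio loss is distributed as a multiple of one symmetric variable, whose density is continuous, positive and asymptotic to a multiple of $|t|^{-\alpha-1}$. For $q\le1/8$, all these portfolios are therefore heavy with infinite range and a constant $K$ that depends only on $\alpha$. Moreover, $\log V_\theta(s)$ is a Lipschitz function of $\log s$ on $(0,1/4]$. So Theorem~\ref{thm:main} gives relative error $O(\vep)$ for all their Values-at-Risk and, when $\alpha>1$, for all their expected shortfalls.

Next let $Z=RY$, with $R$ as in \eqref{eq:model} and $Y$ any random vector independent of $R$. Then $t^\alpha P(|\theta\cdot Z|>t)$ is nondecreasing in $t>0$. If $Y$ is symmetric, every portfolio with $t_\theta>0$ is $(\alpha,4)$-heavy with infinite range. If $Y$ has nonnegative coordinates, the same holds with $K=2$ for portfolios with nonnegative coordinates.

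\subsection{Regularly varying vectors}

Recall that $Z$ is regularly varying with index $\alpha$ if the conditional distribution of $Z/t$ given $|Z|>t$ converges to that of $RS$ as $t\to\infty$. Here $R$ is as in \eqref{eq:model} and $S$ is an independent random unit vector; see \citet{R07}. For $0<b\le1$, define the set of tail-balanced portfolios
\begin{align*}
\Theta_b=\{\theta\ne0:E(\theta\cdot S)_+^\alpha\ge b\,E|\theta\cdot S|^\alpha\}.
\end{align*}
If $S$ is symmetric, $\Theta_{1/2}$ contains all nonzero portfolios. If $S$ has nonnegative coordinates, $\Theta_1$ contains all nonzero portfolios with nonnegative coordinates. This covers all nonnegatively weighted sums of independent, identically distributed, nonnegative regularly varying losses.

\begin{cor}\label{cor:rv}
Let $Z$ be regularly varying with index $\alpha$, and suppose that $S$ is not concentrated on a proper linear subspace. Let $\vep,\delta\in(0,1/2]$. There is $q_0=q_0(\mu,b,\vep)>0$ such that, for each $q\le q_0$, some sampling distribution has the following property. If $N$ satisfies \eqref{eq:N} with a constant that depends only on $\alpha$ and $b$, then with probability at least $1-\delta$,
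\begin{align*}
\sup_{\theta\in\Theta_b}\Big|\frac{\hat V_\theta(q)}{V_\theta(q)}-1\Big|\le\vep
\qquad\text{and, if }\alpha>1,\qquad
\sup_{\theta\in\Theta_b}\Big|\frac{\hES_\theta(q)}{\ES_\theta(q)}-1\Big|\le\vep .
\end{align*}
\end{cor}

\begin{proof}
By homogeneity we may take $|\theta|=1$. Put $h(\theta)=E(\theta\cdot S)_+^\alpha$. If $\theta_n\to\theta$ and $t_n\to\infty$, then $\theta_n\cdot Z/t_n$, given $|Z|>t_n$, converges in distribution to $R\,\theta\cdot S$, which has no atom at $1$. Hence
\begin{align*}
\oF_\theta(t)/P(|Z|>t)\to h(\theta)\quad\text{as }t\to\infty,
\end{align*}
uniformly on the sphere. The continuous function $h(\theta)+h(-\theta)$ is positive there, so $h$ is bounded away from zero on the unit vectors of $\Theta_b$.

Since $P(|Z|>t)$ is regularly varying, the following limits hold as $q\to0$, uniformly over these $\theta$ and over $x$ and $u$ in compact subsets of $(0,\infty)$:
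\begin{align*}
\frac{V_\theta(xq)}{V_\theta(q)}\to x^{-1/\alpha},\qquad
\frac{P(|\theta\cdot Z|>t_\theta/u)}{u^\alpha q}\to2\,\frac{h(\theta)+h(-\theta)}{h(\theta)}\le\frac2b .
\end{align*}
Thus for small $q$ all of $\Theta_b$ is $(\alpha,3/b)$-heavy with the finite range required in Theorem~\ref{thm:main}, and \eqref{eq:var} becomes a relative error of at most $C(\alpha)\vep$.

Also, $P(|\theta\cdot Z|>t)\le(2/b)\oF_\theta(t)$ for all large $t$, uniformly in $\theta$. For $\alpha>1$ and small $q$ this gives $\ES^*_\theta(q)\le\ES_\theta(bq/2)\le(2/b)\ES_\theta(q)$. It remains to apply Theorem~\ref{thm:main} with a small multiple of $\vep$.
\end{proof}

On the event in Corollary~\ref{cor:rv}, a portfolio that minimizes either estimated risk measure over any subset of $\Theta_b$ has true risk within a factor $(1+\vep)/(1-\vep)$ of the infimum over that subset. The constraints may be chosen after the sample is drawn and need not be convex.

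\end{document}
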